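# The Code of the Simulator Is Not Enough: Linear Regret for an Agnostically Learnable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voitovych, Shetty, Golowich and Rakhlin showed that a simulator of the covariate process makes every VC class learnable online in the realizable setting, in time exponential in the VC dimension. Their evidence that this cost is needed is an oracle lower bound, in which both the class and the simulator are hidden. We show that polynomial time remains out of reach when neither is hidden. Assuming quasi-polynomial hardness of Learning with Errors, we construct a class that is agnostically PAC learnable, under every distribution, in time $\mathrm{poly}(n,1/\varepsilon)$. We also construct a stationary process, with a public polynomial-time sampler and noiseless labels from this class, on which every efficient learner makes $T/2-o(1)$ mistakes in expectation. Conditional samples reduce this to three mistakes. A public-key assumption is necessary, since any such example yields key agreement. Our main tool is a binary code of exponential length with a chain of keys. Weak correlation with the codeword, on any large enough set of positions, lets one recover some key from the keys after it.

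## 1 Introduction

Most efficient learning algorithms are designed for independent data, and it is natural to ask what they need in order to handle dependent data. Blum [Blu94] showed that they need something: if one-way functions exist, an efficiently PAC learnable class can be unpredictable online. His example relies on the learner's ignorance of the process. Later covariates disclose earlier labels, so a single unlabeled run of the process makes prediction easy.

Voitovych, Shetty, Golowich and Rakhlin [VSGR26] propose to give the learner such runs. For a class of VC dimension $d$ and realizable labels, $T$ trajectories from an exact simulator yield regret $O(d\log T)$, using $T^{O(d)}$ calls to an empirical risk minimization (ERM) oracle [VSGR26, Theorem 3.1]. If the simulator can be conditioned on a prefix, polynomially many calls to an agnostic ERM oracle yield regret $O(\sqrt{dT})$ [VSGR26, Theorem 4.1]. Without conditioning, they prove an oracle lower bound exponential in $d$ [VSGR26, Theorem 3.4].

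That lower bound uses a hidden random class, whose size is polynomial in the horizon and the query budget. It also restricts ERM queries to points the learner has already seen. A learner given a list of the class could simply run halving. Actual simulators and learning algorithms are programs that the learner can inspect. We therefore ask:

> *If a class is efficiently learnable from independent data with arbitrary label noise, is it efficiently learnable under a process whose sampling program is known?*

We answer this question under a standard lattice assumption.

> *Even with noiseless labels and the code of an exact simulator, an efficient learner may do no better than a coin flip.*

The difficulty lies in the positive half of the example. Unlabeled data are free, so only labels may release the secret that makes prediction possible. An agnostic learner must then extract enough of that secret from labels that are barely correlated with the target, at positions chosen by an adversary.

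**Notation.** Labels lie in $\{\pm1\}$. For a string $\tau$, we write $\tau_{<h}$ and $\tau_{\le h}$ for its prefixes, and $\tau\succeq v$ if $v$ is a prefix of $\tau$. When a function on $\{0,1\}^\lambda$ is applied to a shorter string, the string is padded with zeros. A quantity is negligible, written $\mathrm{negl}(n)$, if it is $n^{-\omega(1)}$. All statements concern sufficiently large $n$.

## 2 Setting and Contributions

We use the protocol of [VSGR26]. Nature fixes a process $P$ and a target $f^\star\in\mathcal F$, and draws $(X_1,\dots,X_T)\sim P$. In round $t$ the learner sees $X_t$, predicts $\hat Y_t$, and receives $Y_t=f^\star(X_t)$. Regret is then the number of mistakes. We give the learner a program that samples $P$ exactly, so it can draw unconditional trajectories and see the coins behind them.

A family of classes $\mathcal F_n$ on $\{0,1\}^n$ is *efficiently agnostically learnable* if one algorithm does the following for every distribution on $\{0,1\}^n\times\{\pm1\}$ and every $\varepsilon>0$. From independent examples, in time $\mathrm{poly}(n,1/\varepsilon)$, it outputs a circuit whose error is within $\varepsilon$ of the best in $\mathcal F_n$, with probability at least $0.9$.

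**Informal Theorem 2.1 (Theorem 4.1).** *Suppose Learning with Errors (LWE) is quasi-polynomially hard. Then there is an efficiently agnostically learnable class for which every polynomial-time online learner has expected regret at least $T/2-\mathrm{negl}(n)$, at every polynomial horizon, even given the code of an exact simulator.*

Table 1 compares the forms of access on this example.

| Data and access | Computation | Guarantee |
|---|---|---|
| Independent data, any distribution and labels | $\mathrm{poly}(n,1/\varepsilon)$ | excess error $\varepsilon$ |
| Our process, conditional samples | $\mathrm{poly}(n,T)$ | at most 3 mistakes |
| Our process, unconditional samples | unbounded | $O(d\log T)$ mistakes [VSGR26] |
| Our process, code of the sampler | any polynomial | at least $T/2-\mathrm{negl}(n)$ mistakes |

*Table 1: Guarantees for the class of Theorem 4.1. The last two rows are in expectation.*

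**Decoding with a chain of keys.** We hide a decryption key behind obfuscated programs, called locks, that open when given information decoded from the labels. With a single lock, the security proof would need a public code that can be decoded from arbitrary positions at inverse-polynomial correlation. For the parity code this contains learning parity with noise, and we know no code that meets the requirement.

We instead use an ordered family of keys. The decoder for each key runs under homomorphic encryption and may read all later keys. The ordering prevents circularity in the security proof, and the extra information makes decoding feasible.

**Informal Theorem 2.2 (Theorem 3.2).** *There is a binary code of exponential length, with an ordered family of keys, that has the following property. From any sufficiently spread vector with correlation $\varepsilon$ to the codeword, some key can be list decoded in polynomial time, given the later keys.*

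**The role of public-key cryptography.** Blum's separation needs only one-way functions. Ours implies a stronger primitive.

**Informal Theorem 2.3 (Proposition 4.3).** *Any efficiently generated example with the properties in Informal Theorem 2.1 yields a key agreement protocol.*

### 2.1 Related Work

The closest results are Blum's separation and the oracle lower bound of [VSGR26]. Section 5 discusses these and the sources of our tools.

## 3 Decoding from Weak Correlation

This section uses no cryptographic assumption. Throughout the paper,
$$\kappa=\lceil \exp((\ln n)^{1/3})\rceil,\qquad\text{so that}\qquad \exp(O(\ln^3\kappa))=\mathrm{poly}(n).$$
Keys have $\kappa$ bits. Positions have $\lambda$ bits, where $8\le\lambda\le\mathrm{poly}(\kappa)$.

### 3.1 A Code for Erasures

Put $D=2\lambda+2$, $m=\kappa D$ and $k=2m$. Let $\mathbb K=\mathbb F_{2^\kappa}$, and identify $\mathbb K^D$ with $\mathbb F_2^m$. Draw $A:\{0,1\}^\lambda\to\mathbb F_2^m$ from a $k$-wise independent family, for instance as a random polynomial of degree less than $k$ over $\mathbb F_{2^m}$. For $z\in\mathbb K$ define
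$$C_z(v)=(-1)^{\langle A(v),\,(z,z^2,\dots,z^D)\rangle}.$$
Call $A$ *good* if its values at any $k$ distinct positions span a subspace of codimension at most $2\lambda$.

**Lemma 3.1.** *The map $A$ is good with probability at least $1-2^{-m}$. If it is good, a deterministic $\mathrm{poly}(\kappa)$-time algorithm, given the values of $C_z$ at any $k$ distinct positions, outputs a list of at most $D$ keys that contains $z$.*

### 3.2 The Chained Code

Let $c=\lceil\log_2(2k)\rceil$. Take one key $z_{\mathbf j}\in\mathbb K$ for each $\mathbf j\in[\lambda]^c$, and order the indices lexicographically. For these indices put $\chi_{\mathbf j}=C_{z_{\mathbf j}}$. For shorter tuples $\mathbf j$, define recursively
$$\chi_{\mathbf j}^{>h}(\tau)=\prod_{i=h+1}^{\lambda}\chi_{(\mathbf j,i)}(\tau_{<i})^{\tau_i},\qquad \chi_{\mathbf j}=\chi_{\mathbf j}^{>0}. \tag{1}$$
We omit the subscript for the empty tuple. The codeword is $\chi:\{0,1\}^\lambda\to\{\pm1\}$.

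For $v\in\{0,1\}^{h-1}$, $\beta\in\{0,1\}$ and $\tau\succeq v\beta$, Eq. (1) gives
$$\chi_{\mathbf j}(\tau)=\chi_{\mathbf j}(v\beta)\,\chi_{\mathbf j}^{>h}(\tau),\qquad \chi_{\mathbf j}(v0)\,\chi_{\mathbf j}(v1)=\chi_{(\mathbf j,h)}(v). \tag{2}$$
A decoder that knows $\chi^{>h}_{\mathbf j}$ can therefore pool the evidence below each child of $v$. Comparing the two children gives a guess for $\chi_{(\mathbf j,h)}(v)$. Algorithm 1 repeats this step $c$ times. For an integer $W\ge1$ and $\varepsilon\in(0,1)$, it uses the thresholds
$$\Theta_1=\lceil 11\lambda W/\varepsilon^2\rceil,\qquad \Theta_2=\dots=\Theta_c=\lceil 6\lambda^{1+5\ln\lambda}\rceil .$$

> **Algorithm 1: Decode**
>
> **Input:** a vector $w_0:\{0,1\}^\lambda\to\mathbb Z$ with $\|w_0\|_1\le N$; an index $\mathbf j=(j_1,\dots,j_c)$; the keys $z_{\mathbf i}$ for $\mathbf i>\mathbf j$.
>
> **Advice:** $a_i,b_i\in[\Theta_i]$ for $i\in[c]$; $\ell\in[N]$; $\ell'\in[D]$.
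>
> 1. For $i=1,\dots,c$:
>    - For $v\in\{0,1\}^{j_i-1}$ and $\beta\in\{0,1\}$, let $R(v\beta)=\sum_{\tau\succeq v\beta}w_{i-1}(\tau)\,\chi_{\mathbf j_{<i}}^{>j_i}(\tau)$.
>    - Select $v$ if $\sum_{\tau\succeq v}|w_{i-1}(\tau)|\le\Theta_i$, $|R(v0)|=a_i$ and $|R(v1)|=b_i$.
>    - Set $w_i(v)=\operatorname{sign}(R(v0)R(v1))$ for selected $v$, and $w_i=0$ elsewhere.
> 2. Cut the ordered support of $w_c$ into blocks of $k$ positions. Apply Lemma 3.1 to the values of $w_c$ on block $\ell$, and return entry $\ell'$ of the list. Return $0$ if this is undefined.

Only prefixes of strings in the support of $w_0$ need to be examined. Every key used in Step 1 has index larger than $\mathbf j$.

**Theorem 3.2.** *There is an explicit $N_0=\mathrm{poly}(n,W,1/\varepsilon)$, with $N_0\ge\Theta_1$, such that the following holds for every $N\ge N_0$, every good $A$, and every choice of keys. Suppose $w:\{0,1\}^\lambda\to\mathbb Z$ satisfies*
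$$\|w\|_1\le N,\qquad \|w\|_\infty\le W,\qquad |\langle w,\chi\rangle|\ge\varepsilon N.$$
*Then for some index $\mathbf j$ and some advice, Algorithm 1 on input $w$ returns $z_{\mathbf j}$. For this index, two strings in the support of $w$ differ in position $j_1$. There are $\mathrm{poly}(n,N)$ choices of index and advice in total.*

### 3.3 Proof Sketch for Theorem 3.2

Multiplying the evidence by the codeword gives an integer vector $\nu$ on the leaves of a binary tree. For a node $v$, let $S(v)=\sum_{\tau\succeq v}\nu(\tau)$. Say that $v$ *cancels* if $S(v0)S(v1)<0$. By Eq. (2), a selected node receives the wrong guess exactly when it cancels.

Call $v$ *small* if $\sum_{\tau\succeq v}|\nu(\tau)|\le\Theta$. For $j\in[\lambda]$ and $a,b\in[\Theta]$, let $V(j,a,b)$ be the set of small nodes of depth $j-1$ with $|S(v0)|=a$ and $|S(v1)|=b$. These are the sets the decoder can select. The next lemma says that if every large one has many cancellations, then the sum at the root is small.

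**Lemma 3.3.** *Let $p\in(1,2]$, $q\in(0,1/2)$ and $\xi\ge1$ satisfy*
$$(1-q)(a+b)^p+q|a-b|^p\le\xi(a^p+b^p)\qquad\text{for all }a,b>0. \tag{3}$$
*Let $\nu:\{0,1\}^\lambda\to\mathbb Z$ have $\|\nu\|_1\le N$ and $\|\nu\|_\infty\le\Theta\le N$. Suppose that in every set $V(j,a,b)$ of size at least $M$, more than a $q$ fraction of the nodes cancel. Then*
$$\Big|\sum_\tau\nu(\tau)\Big|^p\le\Big(\frac{2\lambda N}{\Theta}\Big)^{p-1}\xi^\lambda\Big(\sum_\tau|\nu(\tau)|^p+\lambda M\Theta^4\Big).$$

We first apply the lemma with $p=2$. This turns correlation $\varepsilon$ into correlation $1/\lambda$, at a cost polynomial in $1/\varepsilon$. We then apply it with $p$ close to $1$, which lowers the error rate to $1/4$, then $1/8$, and so on. The cost of these later stages does not depend on $\varepsilon$. After $c$ stages some block of $k$ guesses is free of errors, and Lemma 3.1 applies. Full proofs are in Appendix B.

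## 4 Learning with the Code of a Simulator

### 4.1 Agnostic Learnability Does Not Suffice

**Assumption 1.** The following primitives exist with security parameter $\kappa$. For polynomially bounded size parameters, circuits of size $\exp(\ln^4\kappa)$ break them with advantage at most $\exp(-\ln^4\kappa)$.

1. *A length-doubling pseudorandom generator.*
2. *Leveled homomorphic encryption.* This is a perfectly correct, semantically secure public-key scheme whose key generation takes a depth bound $L$. Any circuit of depth at most $L$ can be evaluated on ciphertexts in time polynomial in $\kappa$, $L$ and its size. Each output bit is a ciphertext of fixed length $\mathrm{poly}(\kappa,L)$.
3. *Lockable obfuscation.* Given a circuit $Q$, a lock $z\in\{0,1\}^\kappa$ and a message, an efficient algorithm produces a program that returns the message on input $x$ if $Q(x)=z$, and $\bot$ otherwise. For every fixed circuit and message, and uniform $z$, this program is indistinguishable from a dummy program generated efficiently from the sizes alone.

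These primitives follow from LWE with subexponential modulus-to-noise ratio, assumed hard for quasi-polynomial-size circuits. See [BGV12] for the second, and [GKW17, WZ17] for the third, with perfect correctness from [GKVW20].

**Theorem 4.1.** *Under Assumption 1, there are classes $\mathcal F_n$ on $\{0,1\}^n$, whose members have descriptions of length $n^{o(1)}$ and can be evaluated in polynomial time, and a polynomial-time randomized algorithm $\mathsf{Gen}$. On input $1^n$, it outputs a polynomial-time sampler for a stationary process $P$, and a target $f^\star$ that lies in $\mathcal F_n$ except with negligible probability. Moreover:*

*(a) The family $\mathcal F_n$ is efficiently agnostically learnable.*

*(b) For every polynomial $T=T(n)$ and every polynomial-size online learner that receives the sampler,*
$$\mathbb E\sum_{t=1}^T\mathbf 1\{\hat Y_t\ne f^\star(X_t)\}\ \ge\ \frac T2-\mathrm{negl}(n).$$
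*The expectation is over $\mathsf{Gen}$, the trajectory and the learner's coins.*

*(c) For every polynomial $T$, an efficient learner with one conditional sample per round makes at most three mistakes on this process.*

By averaging, each learner in (b) suffers this regret on some fixed pair $(P,f^\star)$ with $f^\star\in\mathcal F_n$.

### 4.2 The Construction

**Public parameters.** Draw a key pair $(pk,sk)$ for the encryption scheme with depth bound $1$. Let $\lambda$ be the length of an encryption of $\kappa$ bits. We call strings of this length *tags*, and extend decryption arbitrarily to all tags. Draw $A$ and independent uniform keys $z_{\mathbf j}$ as in Section 3.

For each $\mathbf j\in[\lambda]^c$, draw an independent key pair $(pk_{\mathbf j},sk_{\mathbf j})$ with a depth bound $L=\mathrm{poly}(\kappa)$ fixed in Appendix C.1. Then form:

- $ct_{\mathbf j}$, an encryption under $pk_{\mathbf j}$ of $\big(sk,(z_{\mathbf i})_{\mathbf i>\mathbf j}\big)$;
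- $\Pi_{\mathbf j}$, an obfuscation of the circuit that decrypts $\kappa$ bits with $sk_{\mathbf j}$, with lock $z_{\mathbf j}$ and message $sk_{\mathbf j}$.

The public parameters are $pp=\big(pk,A,(pk_{\mathbf j},ct_{\mathbf j},\Pi_{\mathbf j})_{\mathbf j}\big)$. These and all secret keys have total length $\exp(O(\ln^2\kappa))=n^{o(1)}$.

**The process.** We use Blum's one-way sequences (Lemma A.1). A seed $s\in\{0,1\}^\kappa$ assigns a sign $r_s(u)$ and a string $K_s(u)$ to each $u\in\{0,\dots,2^\kappa-1\}$. The string $K_s(u)$ reveals all earlier signs and strings, but hides $r_s(u)$.

The sampler draws $s$ and $u$ uniformly, encrypts $s$ under $pk$ to get a tag $\tau$, and outputs
$$X_t=\big(pp,\ \tau,\ u+t,\ K_s(u+t)\big).$$
Addition is modulo $2^\kappa$, and each covariate is padded to $n$ bits. The sampler uses only $pp$, and the process is stationary.

**The class.** Parse $x\in\{0,1\}^n$ as $(pp',\tau,u,K)$, ignoring the padding. Let $s$ be the decryption of $\tau$ under $sk$, and call $x$ *valid* if $K=K_s(u)$. Put $\rho(x)=r_s(u)$ for valid $x$, and $\rho(x)=1$ otherwise. With an independent uniform sign $\sigma$, the target is
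$$f^\star(x)=\begin{cases}\sigma\,\chi(\tau)\,\rho(x)&\text{if }pp'=pp,\\ 1&\text{otherwise.}\end{cases}\tag{4}$$
The class $\mathcal F_n$ consists of all functions (4) that this procedure can produce with a good $A$.

Along one trajectory, $\sigma\chi(\tau)$ is a single uniform sign. The online learner's labels thus carry no information about the locks. Independent examples, in contrast, either repeat a tag many times or spread over many tags. Repeated tags can be handled by memorizing one string $K$ for each. If the labels on the remaining examples correlate with the target, they open a lock.

### 4.3 Learning under Independence

Set $W=\lceil n/\varepsilon^2\rceil$ and draw $N=N_0$ examples. Fix a value of $pp$, and consider the examples that carry it. A *cell* of depth $h$ consists of the examples with a given value of $\tau_{\le h}$. It is *light* if it contains at most $W$ examples, and *heavy* otherwise.

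To *try* a vector $w$, the learner goes through every index $\mathbf j$ and every advice. It homomorphically evaluates on $ct_{\mathbf j}$ the circuit that computes $w$ and runs Algorithm 1, and gives the result to $\Pi_{\mathbf j}$. If $\Pi_{\mathbf j}$ returns $sk_{\mathbf j}$, we say that lock $\mathbf j$ *opens*. Decrypting $ct_{\mathbf j}$ then reveals the functions $\rho$ and $\chi^{>j_1}$.

A *prefix rule* for a tag is either a constant, or is specified by a sample point $(u,K)$ with that tag and two signs $\alpha,\alpha'$. In the second case the rule treats $K$ as if it were $K_s(u)$. It outputs $\alpha'$ at $(u,K)$. At $(u',K')$ with $u'<u$ and $K'$ equal to the string derived from $K$, it outputs $\alpha$ times the derived sign. Elsewhere it outputs $\alpha$.

> **Algorithm 2: Fit**
>
> 1. Try the vector given by $w(\tau)=\sum_{(x,y)\text{ in cell }\tau}y\rho(x)$ on light cells of depth $\lambda$, and zero elsewhere. Here $\rho$ is computed under encryption.
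> 2. If no lock opens, return the hypothesis that uses the best prefix rule on each heavy tag, and the best constant on the remaining tags.
> 3. Let $h$ be the least first coordinate of an opened lock. For each $\beta\in\{0,1\}$, try the vector given by
> $$w_\beta(v)=\sum_{(x,y)\text{ in cell }v}y\,\rho(x)\,\chi^{>h}(\tau)$$
> on light cells $v\in\{0,1\}^h$ with $v_h=\beta$, and zero elsewhere. Repeat this step as long as $h$ decreases.
> 4. Return the hypothesis that uses the better of $\pm\rho\chi^{>h}$ on each heavy cell of depth $h$, and the best constant on the remaining cells.
>
> Both kinds of hypothesis output $1$ on points that do not carry $pp$.

**Lemma 4.2.** *Let $f\in\mathcal F_n$ have public parameters $pp$, and suppose $N\le2^\kappa$. On any $N$ labeled examples, Algorithm 2 runs in time $\mathrm{poly}(n,1/\varepsilon)$. It returns a hypothesis $g$, described by $O(\varepsilon^2N)$ bits, with*
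$$\sum_{(x,y)}y\,g(x)\ \ge\ \sum_{(x,y)}y\,f(x)-2\varepsilon N.$$

Theorem 4.1(a) follows from this lemma by a union bound over short descriptions. For part (b), we remove the locks in increasing order of their indices. Appendix C gives both arguments.

### 4.4 Necessity of the Assumption and Limitations

**Proposition 4.3.** *Let $\mathcal F_n$ be a family of efficiently evaluable classes that is PAC learnable in polynomial time in the realizable setting. Suppose a polynomial-time generator outputs a polynomial-time sampler and a target, the target lies in $\mathcal F_n$ except with negligible probability, and Theorem 4.1(b) holds. Then there is a three-message key agreement protocol.*

The proof is black-box. By Impagliazzo and Rudich [IR89], Theorem 4.1 therefore has no fully black-box proof from one-way functions alone.

Our example has two limitations. First, the agnostic learner is improper and does not implement an exact ERM oracle. Theorem 4.1 thus complements the oracle lower bound of [VSGR26] without containing it. Second, the sampler contains public parameters that are generated together with the target. We do not know whether the same separation holds for a sampler of constant description length.

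## 5 Related Work

### 5.1 Batch Learning versus Online Learning

Blum [Blu94] separated efficient PAC learning from efficient mistake-bound learning, and Bun [Bun20] showed that Blum's class is also privately learnable. We use that class inside each trajectory. On its own it gives no lower bound against a learner with a simulator.

In the other direction, Kakade and Kalai [KK05] convert efficient proper agnostic learners into online learners when the unlabeled data are known in advance. The conditional-simulator algorithm of [VSGR26] belongs to this line of work. Lower bounds in oracle models appear in [HK16, AHR25, VSGR26, Wu26]. In those bounds, the learner reaches the class through an oracle.

### 5.2 Unobfuscatable Functions

Functions that reveal a secret to anyone holding their code go back to Barak et al. [BGI+01]. Bitansky and Paneth [BP13] treat approximate implementations. The pairing of homomorphic encryption with a locked decryption circuit comes from the work on lockable obfuscation [GKW17, WZ17], and was used as a trapdoor by Bitansky, Khurana and Paneth [BKP19]. In these extraction arguments, one runs a program on inputs of one's choice. Our learner has only noisy labels at positions it does not control, which is why we need the chain of keys and Theorem 3.2.

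### 5.3 Codes and Learning with Noise

Comparing sibling cells resembles the pairing step of Blum, Kalai and Wasserman [BKW03] and the recursive decoding of polar codes [Ari09]. Lemma 3.1 uses the known idea of shortening a list by restricting to a subspace-evasive set [DL12]. Proposition 4.3 combines Yao's hybrid argument [Yao82] with the fact that a learner distinguishes true labels from random ones; see [Vad17].

## A Further Preliminaries

Since $\exp(\ln^4\kappa)=n^{\omega(1)}$, circuits of size $\mathrm{poly}(n)$ have negligible advantage against the primitives of Assumption 1. This remains true after summing over $\mathrm{poly}(n)$ hybrid steps.

Following [GGM86], label the root of a depth-$\kappa$ binary tree by $s$. Label the children of each node by the two halves of the generator's output on that node's label. Let $r_s(u)$ be the first bit of leaf $u$, read as a sign. Let $K_s(u)$ list the labels of the left siblings of nodes on the path to $u$, padded to $\kappa^2$ bits.

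**Lemma A.1** ([Blu94]; see also [Bun20]). *Given $u$ and $K_s(u)$, one can compute $K_s(u')$ and $r_s(u')$ for any $u'<u$ in time $\mathrm{poly}(\kappa)$. For every $u$ and uniform $s$, no circuit of size $\mathrm{poly}(n)$ predicts $r_s(u)$ from $K_s(u)$ with non-negligible advantage.*

*Proof.* The listed siblings are the roots of subtrees that partition the leaves before $u$. Leaf $u'$ and all nodes listed in $K_s(u')$ lie in these subtrees, which gives the first claim. For the second, replace the $\kappa$ generator outputs along the path to $u$ by uniform strings, starting at the root. The label of $u$ is then independent of $K_s(u)$. ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 3.1

If $A$ is not good, then some $2\lambda+1$ linearly independent vectors are orthogonal to $A(v)$ at some $k$ distinct positions. For fixed vectors and positions, this has probability $2^{-(2\lambda+1)k}$. Since $k=2m$, a union bound gives failure probability at most
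$$2^{m(2\lambda+1)}\cdot2^{\lambda k}\cdot2^{-(2\lambda+1)k}=2^{-m}.$$

Suppose $A$ is good. The $k$ given values are $\mathbb F_2$-linear equations in $(z,\dots,z^D)$. Their solution set is an affine space of dimension at most $2\lambda$. It lies in the $\mathbb K$-span of at most $2\lambda+1<D$ vectors, so Gaussian elimination finds a nonzero $\mathbb K$-linear functional $(\gamma_1,\dots,\gamma_D)$ that vanishes on it.

Hence $z$ is a root of the nonzero polynomial $\sum_{i=1}^D\gamma_iZ^i$. There are at most $D$ roots, and in characteristic two they can be found in deterministic polynomial time [Ber70]. ∎

### B.2 Proof of Lemma 3.3

All leaves are small, and descendants of small nodes are small. Call a small node *maximal* if it has no small proper ancestor. Let $\mathcal A_j$ consist of the small nodes of depth $j$ and the maximal small nodes of depth greater than $j$. The subtrees rooted in $\mathcal A_j$ partition the leaves. Define
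$$\Phi_j=\sum_{v\in\mathcal A_j}|S(v)|^p,\qquad\text{so that}\qquad\Phi_\lambda=\sum_\tau|\nu(\tau)|^p.$$

To pass from $\mathcal A_j$ to $\mathcal A_{j-1}$, we replace the two children of each small node of depth $j-1$ by that node. A replacement in which one child has sum zero leaves the potential unchanged. The other parents fall into the $\Theta^2$ sets $V(j,a,b)$.

If $V=V(j,a,b)$ has at least $M$ nodes, more than a $q$ fraction of them cancel. By Eq. (3),
$$\sum_{v\in V}|S(v)|^p\le|V|\big((1-q)(a+b)^p+q|a-b|^p\big)\le\xi\,|V|\,(a^p+b^p).$$
The right side is $\xi$ times the contribution of the children. If $V$ has fewer than $M$ nodes, it contributes at most $M\Theta^p\le M\Theta^2$. Therefore $\Phi_{j-1}\le\xi\Phi_j+M\Theta^4$, and by induction
$$\Phi_0\le\xi^\lambda(\Phi_\lambda+\lambda M\Theta^4).$$

Each of the depths $0,\dots,\lambda-1$ has at most $N/\Theta$ nodes that are not small. These are the internal nodes of a binary tree with leaf set $\mathcal A_0$. Thus $|\mathcal A_0|\le1+\lambda N/\Theta\le2\lambda N/\Theta$. Hölder's inequality gives $|\sum_\tau\nu(\tau)|^p\le|\mathcal A_0|^{p-1}\Phi_0$, and the lemma follows. ∎

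### B.3 Proof of Theorem 3.2

We first verify Eq. (3) in the two cases we need.

**Lemma B.1.** *Eq. (3) holds for each of the following choices:*

*(i) $p=2$, $q=\frac12-\frac1{2\lambda}$ and $\xi=1+1/\lambda$.*

*(ii) $0<q\le1/4$, $p=1+\delta$ and $\xi=(1+1/\lambda)^\delta$, where $\delta=2q/\ln\lambda$.*

*Proof.* In case (i), the left side equals $a^2+b^2+2ab/\lambda\le\xi(a^2+b^2)$.

In case (ii), by symmetry and scaling assume $a+b=1$ and $b\le a$. The left side is at most $1-q+q(1-2b)\le e^{-2qb}$. Let $H=-a\ln a-b\ln b$. Nonnegativity of the relative entropy from $(a,b)$ to $(\frac{\lambda}{\lambda+1},\frac1{\lambda+1})$ gives $H\le\ln(1+1/\lambda)+b\ln\lambda$. By Jensen's inequality,
$$a^p+b^p=a\,e^{\delta\ln a}+b\,e^{\delta\ln b}\ge e^{-\delta H}\ge\xi^{-1}e^{-2qb}.\qquad∎$$

**Parameters.** Put $q_1=\frac12-\frac1{2\lambda}$ and $q_i=2^{-i}$ for $2\le i\le c$. Define
$$M_c=k,\qquad M_{i-1}=2^i\lambda\Theta_i^4M_i\quad(2\le i\le c),\qquad N_0=\lambda M_1\Theta_1^4.$$
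We have $c=O(\ln\kappa)$ and $\ln\Theta_2=O(\ln^2\kappa)$. Hence $M_1=\exp(O(\ln^3\kappa))=\mathrm{poly}(n)$, and $N_0$ has the stated size. The number of choices of index and advice is $\lambda^c\,\Theta_1^2\,\Theta_2^{2(c-1)}ND=\mathrm{poly}(n,N)$.

**The invariant.** Let $\nu_i=w_i\,\chi_{\mathbf j_{\le i}}$, so that $\nu_0=w\chi$. We choose $(j_i,a_i,b_i)$ inductively so that, for $i\ge1$:

> The vector $\nu_i$ takes values in $\{0,\pm1\}$ and has at least $M_i$ nonzero entries, of which at most a $q_i$ fraction are negative.

Consider stage $i$, and form the sums $S$ and the sets $V(j,a,b)$ from $\nu_{i-1}$ with threshold $\Theta_i$. By Eq. (2),
$$S(v\beta)=\chi_{\mathbf j_{<i}}(v\beta)\,R(v\beta),\qquad S(v0)S(v1)=\chi_{\mathbf j_{\le i}}(v)\,R(v0)R(v1).$$
So the algorithm selects exactly $V(j_i,a_i,b_i)$, and on this set $\nu_i(v)=\operatorname{sign}(S(v0)S(v1))$. If no choice establishes the invariant, then the cancellation hypothesis of Lemma 3.3 holds with $M=M_i$ and $q=q_i$. We show that this is impossible.

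**The first stage.** Use Lemma B.1(i). We have $\|\nu_0\|_\infty\le W\le\Theta_1\le N$, $\sum_\tau\nu_0(\tau)^2\le WN$ and $\lambda M_1\Theta_1^4\le N$. Lemma 3.3 would give
$$\varepsilon^2N^2\le\frac{2\lambda N}{\Theta_1}\cdot e\cdot2WN<\frac{11\lambda W}{\Theta_1}N^2\le\varepsilon^2N^2,$$
a contradiction. The resulting set is nonempty and $a_1,b_1\ge1$, so two strings in the support of $w$ differ in position $j_1$.

**The later stages.** Let $i\ge2$, and use Lemma B.1(ii) with $q=q_i$. Let $N'\ge M_{i-1}\ge\Theta_i$ be the support size of $\nu_{i-1}$. The entries of $\nu_{i-1}$ sum to at least $(1-2q_{i-1})N'$. Applying Lemma 3.3 with $N'$ and dividing by $(N')^p$ would give
$$(1-2q_{i-1})^p\le\Big(\frac{2e\lambda}{\Theta_i}\Big)^{\delta}\Big(1+\frac{\lambda M_i\Theta_i^4}{N'}\Big)\le\lambda^{-10q_i}(1+q_i)<\lambda^{-8q_i}. \tag{5}$$
On the other hand, $1-2q_{i-1}\ge\lambda^{-4q_i}$. For $i=2$, both sides equal $1/\lambda$. For $i\ge3$, we have $4q_i\le1/2$ and $\lambda\ge8$, so
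$$1-2q_{i-1}=1-4q_i\ge e^{-8q_i}\ge\lambda^{-4q_i}.$$
Since $p\le2$, the left side of Eq. (5) is at least $\lambda^{-8q_i}$, a contradiction.

**The last step.** The vector $w_c$ has $N''\ge k$ nonzero entries. At most $q_cN''\le N''/(2k)<\lfloor N''/k\rfloor$ of them disagree with $C_{z_{\mathbf j}}$. Some full block therefore has no errors, and by Lemma 3.1 its list contains $z_{\mathbf j}$. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 4.2

**Circuit depth and running time.** For a fixed index, the positions that can occur at each stage of Algorithm 1 are prefixes of the sample's tags, so they are public. The evaluated circuit first computes $w$. In Step 3 this vector is hardwired. In Step 1 it requires parallel evaluations of $\rho$, each of size $\mathrm{poly}(\kappa)$, followed by sums.

Each of the $c$ decoding stages takes products of at most $\lambda^c$ values $C_z(v)$, sums of at most $N$ integers, and comparisons. Selecting a block takes prefix counts, and the final list decoding has size $\mathrm{poly}(\kappa)$. The circuit thus has size $\mathrm{poly}(n,N)$ and depth $\mathrm{poly}(\kappa,\log N)$.

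For $N\le2^\kappa$, this depth is bounded by a fixed polynomial in $\kappa$, which we take as $L$. The definition is not circular, because $\lambda$ and $\rho$ depend only on the scheme with depth bound $1$. Algorithm 2 tries at most $2\lambda+1$ vectors, so it runs in time $\mathrm{poly}(n,N)$.

**The case where no lock opens.** The vector in Step 1 has $\|w\|_1\le N$ and $\|w\|_\infty\le W$. By Eq. (4), $\sigma\langle w,\chi\rangle$ is the sum of $yf(x)$ over examples with light tags. By Theorem 3.2 and correctness of the primitives, this sum is less than $\varepsilon N$. The best constant has a nonnegative sum on these examples.

Now fix a heavy tag, on which $f=\pm\rho$. If no example with this tag is valid, then $f$ is constant on these examples. Otherwise take the valid example with the largest $u$. By Lemma A.1, one of its prefix rules agrees with $f$ on every example with this tag, valid or not. So the best prefix rule does at least as well as $f$.

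**The case where some lock opens.** Let $h$ be the final value in Step 3. Each $w_\beta$ has $\|w_\beta\|_1\le N$ and $\|w_\beta\|_\infty\le W$. After padding, all strings in its support agree in positions $h,\dots,\lambda$. If $|\langle w_\beta,\chi\rangle|\ge\varepsilon N$, then Theorem 3.2 opens a lock with $j_1<h$, contrary to the choice of $h$. By Eqs. (2) and (4),
$$\sum_{(x,y)\text{ in light cells}}y f(x)=\sigma\sum_{\beta\in\{0,1\}}\langle w_\beta,\chi\rangle<2\varepsilon N.$$
Again the best constant has a nonnegative sum on these examples. On each heavy cell, $f$ is one of $\pm\rho\chi^{>h}$, so $g$ does at least as well as $f$ there.

In both cases $g=f=1$ on examples that do not carry $pp$. This proves the inequality.

**Description length.** The hypothesis stores $pp$, any recovered keys, and $O(\lambda+\kappa^2)$ bits for each of at most $N/W$ heavy cells. Since $N\ge W\ge n/\varepsilon^2$, the total is $O(n+nN/W)=O(\varepsilon^2N)$. ∎

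### C.2 Proof of Theorem 4.1

A member of $\mathcal F_n$ is described by $pp$, $sk$, the keys $z_{\mathbf j}$ and $\sigma$. The claims about description length, evaluation and stationarity follow from Section 4.2. By Lemma 3.1, $f^\star\in\mathcal F_n$ except with probability $2^{-m}=\mathrm{negl}(n)$.

**Part (a).** Suppose first that $N\le2^\kappa$. Run Algorithm 2 for every value of $pp$ in the sample. Some values may be malformed, so we discard any run that exceeds the time or description bound of Lemma 4.2. Add the constant $1$ as a candidate, and output the candidate with the least empirical error.

Let $f\in\mathcal F_n$. If its public parameters occur in the sample, Lemma 4.2 applies. Otherwise $f$ agrees with the constant $1$ on the sample. In either case, the output has empirical error at most that of $f$ plus $\varepsilon$.

If $N>2^\kappa$, replace Algorithm 2 by exhaustive search. For every $z\in\{0,1\}^\kappa$, homomorphically evaluate the constant $z$ and give the result to each $\Pi_{\mathbf j}$. For well-formed $pp$, this recovers $sk$ and all keys in time $\mathrm{poly}(n,N)$. Take as candidates the two functions (4) with $\sigma=\pm1$.

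All possible outputs and all members of $\mathcal F_n$ lie in a fixed set of $2^{O(\varepsilon^2N)}$ functions, and $\varepsilon^2N\ge n$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-n}$ all their empirical errors are within $O(\varepsilon)$ of their true errors. Rescaling $\varepsilon$ proves (a).

**Part (b).** Fix a round $t\le T$. By correctness of decryption, the labels are
$$Y_i=\sigma'\,r_s(u+i),\qquad\text{where }\sigma'=\sigma\chi(\tau).$$
The sign $\sigma$ is used nowhere else. We may therefore draw $\sigma'$ uniformly and independently of everything else. In this description of the experiment, $sk$ and the keys $z_{\mathbf j}$ are used only to form the pairs $(ct_{\mathbf j},\Pi_{\mathbf j})$.

Process the indices $\mathbf j$ in increasing order, making two changes for each.

1. Replace $\Pi_{\mathbf j}$ by a dummy program. Apart from its use as a lock, $z_{\mathbf j}$ appeared only in the ciphertexts $ct_{\mathbf i}$ with $\mathbf i<\mathbf j$, which have already been replaced. It is therefore uniform and independent of the circuit, the message and the rest of the experiment. Security of the obfuscation applies.
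2. Replace $ct_{\mathbf j}$ by an encryption of zeros. The key $sk_{\mathbf j}$ is no longer used, so semantic security applies.

After these changes $sk$ is unused, so we may also replace $\tau$ by an encryption of zeros. There are $\mathrm{poly}(n)$ changes, and each experiment runs in polynomial time. The probability that $\hat Y_t=Y_t$ thus changes negligibly.

In the last experiment, $s$ is independent of $(pp,\tau,u,\sigma')$. Except with probability $T/2^\kappa=\mathrm{negl}(n)$, the counter does not wrap around. By Lemma A.1, the learner's view $(X_{1:t},Y_{1:t-1})$ can then be computed from these four variables and $K_s(u+t)$. A correct prediction of $Y_t$ is a correct prediction of $r_s(u+t)$, after multiplying by $\sigma'$. Lemma A.1 gives
$$\Pr[\hat Y_t=Y_t]\le\tfrac12+\mathrm{negl}(n),$$
uniformly in $t$. Summing over the rounds proves (b).

**Part (c).** The tag determines $s$, so the conditional law of the future given $X_{1:t}$ is a point mass. A conditional sample supplies $X_{t+1}$, and hence $r_s(u+t)$, unless $t=T$ or the counter wraps at the next step. Since $T\le2^\kappa$, there are at most two such exceptional rounds. The label in the first other round reveals $\sigma'$, and all later non-exceptional rounds are predicted correctly. ∎

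### C.3 Proof of Proposition 4.3

Let $n_0=\mathrm{poly}(n)$ examples suffice for error $0.1$ with probability $0.9$, and put $T=10n_0$. Consider the following test on a labeled sequence of length $T$. Run the PAC learner, with its time bound enforced, on $n_0$ uniformly drawn entries. Accept if its hypothesis matches at least $0.9T$ of the labels.

Let $\pi_t$ be the acceptance probability on a generated instance and trajectory, when the first $t$ labels are true and the rest are uniform. Then $\pi_T\ge0.9-\mathrm{negl}(n)$. When all labels are uniform, at least $0.9T$ of them are independent of the hypothesis, so the expected number of matches is at most $0.55T$. Markov's inequality gives $\pi_0\le0.62$. Hence $\pi_T-\pi_0\ge1/4$.

Alice sends weak evidence about a sign $\zeta$ as follows.

1. Alice generates an instance and sends the sampler.
2. Bob draws $X_{1:T}$ and a uniform $t\in[T]$, and sends $X_{1:t}$.
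3. Alice sends $Y_1,\dots,Y_{t-1},\zeta Y_t$.

Bob appends uniform labels and runs the test on his full trajectory. Given $t$, he accepts with probability $\pi_t$ if $\zeta=1$, and with probability $2\pi_{t-1}-\pi_t$ if $\zeta=-1$. Averaged over $t$, the difference is $2(\pi_T-\pi_0)/T\ge1/(2T)$.

The transcripts for $\zeta=1$ and $\zeta=-1$ are indistinguishable. Indeed, suppose a circuit accepts the first with probability larger by $\gamma$ than the second. In each round, an online learner can put a uniform sign in the last slot, predict that sign if the circuit accepts, and predict the opposite sign otherwise. Its average success probability is $1/2+\gamma/2$. Property (b) forces $\gamma$ to be negligible.

To agree on a uniform sign $\zeta$, the parties run $nT^2$ independent copies with $\zeta$ and as many with $-\zeta$, all in parallel. Bob compares the two acceptance counts. By Hoeffding's inequality, he recovers $\zeta$ except with probability $e^{-\Omega(n)}$. A hybrid argument over the copies shows that the transcript hides $\zeta$. ∎
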